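# Computational Limits of Learning Graph Neural Networks: The α⁴ Error Floor of a Single Jumping Connection Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A jumping connection lets a graph convolutional network (GCN) learn a hierarchical target $\mathcal F+\alpha\mathcal G(\mathcal F)$, with one hidden layer for each part. The generalization guarantee of Sun, Li and Wang (2025) for this network contains an additive term of order $\alpha^4$, which does not decrease with more neurons, labels or iterations. This paper shows that the exponent 4 is optimal. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm trains the network they analyze to error $\alpha^{4+\tau}$, for any $\tau>0$. This holds when every node is labeled without noise, $\mathcal F$ is linear, $\mathcal G$ is quadratic, and the width and weights may be any polynomial in the target complexity and $1/\alpha$. Under the randomized Exponential Time Hypothesis, $\alpha^4$ is optimal up to a polylogarithmic factor. For these targets the floor disappears if the graph has no edges, or if the second layer can read more than the signal that jumps to the output.

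## 1 Introduction

GCNs (Kipf & Welling, 2017) predict node labels by alternating neighborhood aggregation with learned nonlinear maps. In practice they are combined with jumping connections, which pass intermediate representations to the output (Xu et al., 2018), and with graph sparsification, which makes aggregation cheaper.

Sun, Li and Wang (2025), hereafter SLW, analyze the two together. Their targets have the form $\mathcal H=\mathcal F+\alpha\mathcal G(\mathcal F)$, where $\mathcal F$ and $\mathcal G$ are one-hidden-layer GCNs on an effective adjacency matrix $A^*$. Their main theorem states that stochastic gradient descent (SGD) on a two-hidden-layer GCN with one jumping connection reaches error

$$
10\cdot\mathrm{OPT}+\widetilde\Theta\big(\alpha^4\,\mathcal C_s(\mathcal G)^4\big). \tag{1}
$$

Here OPT is the error of the best target and $\mathcal C_s$ is a complexity measure. The second term remains even when the labels are noiseless.

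The same term appears in the ResNet analysis of Allen-Zhu & Li (2019), on which SLW build. Allen-Zhu and Li point to *backward feature correction*, in which the upper layer helps to repair the lower one, as a way past it. It is therefore natural to expect that a better analysis or a better optimizer would remove the term from (1). We show that on graphs neither can. Our main results are as follows.

(1) **The exponent 4 is optimal.** Error of order $\alpha^4$ is attainable in polynomial time, and error $\alpha^{4+\tau}$ is NP-hard under randomized reductions. The lower bound allows any training algorithm and any polynomial overparameterization. It holds with $\mathrm{OPT}=0$, so a worse dependence on OPT cannot buy a better exponent.

(2) **At most a polylogarithmic factor can be gained**, assuming the randomized Exponential Time Hypothesis.

(3) **The floor comes from aggregating the signal that jumps to the output.** To simplify their analysis, SLW write the second-layer weights as $U=VC$, where $C$ is the output matrix. Without this tie, or without the graph, our hard targets can be fitted to any accuracy in polynomial time.

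### 1.1 Related works

**Hierarchical learning with residual connections.** Allen-Zhu & Li (2019) introduce the class $\mathcal F+\alpha\mathcal G(\mathcal F)$. They prove an $\alpha^4$ upper bound for ResNet and an $\alpha^2$ lower bound for kernels and fixed feature maps with comparable resources. Allen-Zhu & Li (2023) reach arbitrarily small error with quadratic activations, under assumptions on the input distribution. Daniely (2026) shows that deep residual networks learn hierarchies of Boolean labels. We know of no earlier lower bound at the scale $\alpha^4$ for the residual network itself.

**Theoretical analysis of GCNs.** Li et al. (2022) introduce the effective adjacency matrix for GCNs without jumping connections. Xu et al. (2021) prove convergence results for linear graph networks with skip connections. SLW is the closest work, and we use its architecture and concept class.

**Hardness of training.** NP-hardness is known for feedforward networks with few hidden units (Blum & Rivest, 1988; Goel et al., 2021). For graph networks, Kiani et al. (2024) prove statistical query lower bounds and NP-hardness of an agnostic training problem. Ganian et al. (2025) prove NP-hardness for one-dimensional networks. Those NP-hardness results prescribe the size of the network, whereas ours allows any polynomial width and matches an upper bound. That a restricted hypothesis class can make an easy target hard to learn goes back to Pitt & Valiant (1988). Our use of random local tests to force linear behavior follows the idea of Blum, Luby & Rubinfeld (1993).

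## 2 Training GCNs with a Jumping Connection: Summary of Main Components

### 2.1 GCN Learning Setup

Consider a $\Delta$-regular undirected graph on $N$ nodes with adjacency matrix $\tilde A$, and let $A=(\tilde A+I)/(\Delta+1)$. The features $X\in\mathbb R^{d\times N}$ have columns of norm at most one, and the labels are $Y\in\mathbb R^{k\times N}$. Put $Z=XA$. Maps are applied column by column, and $\sigma$ is the ReLU.

SLW start from the network

$$
C\sigma(WZ)+C\sigma\big(U\sigma(WZ)A\big) \tag{2}
$$

and prove (1) for $U=VC$. The analyzed network therefore has the form

$$
\operatorname{out}=f(Z)+g\big(f(Z)A\big),\qquad f(z)=C_1\sigma(W(z,1)),\quad g(h)=C_2\sigma(V(h,1)). \tag{3}
$$

We allow biases and separate trainable output matrices, which only strengthens a lower bound. Let $\mathcal N_R$ be the set of networks (3) with at most $R$ neurons per layer and all weights in $[-R,R]$. With $|\cdot|$ the Euclidean norm, the error is

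$$
L=\frac1N\sum_{p=1}^N|\operatorname{out}_p-y_p|^2 .
$$

The normalizations do not matter. Dividing by $\Delta$ instead of $\Delta+1$ rescales the weights. To obtain features of norm exactly one, replace each node by two adjacent twins with opposite padding coordinates, which cancel in $XA$.

### 2.2 Concept Class and Efficient Learners

For $\kappa\ge2$ and $\alpha\in(0,1)$, let $\mathcal T_\kappa$ consist of the targets

$$
\mathcal H(X)=\mathcal F(Z)+\alpha\,\mathcal G\big(\mathcal F(Z)A\big),
$$

where $d,k\le\kappa$, the map $\mathcal F$ is linear, $\mathcal G$ is a polynomial map of degree at most two, and all coefficients lie in $[-\kappa,\kappa]$. This is a subclass of the concept class of SLW, with complexity parameters polynomial in $\kappa$ (Appendix B).

An **efficient learner** is a randomized algorithm that receives $\kappa$, $\alpha$ and rational data $(A,X,Y)$, where $Y=\mathcal H(X)$ for some $\mathcal H\in\mathcal T_\kappa$. It runs in time polynomial in the input length and $\kappa/\alpha$. It returns a network in $\mathcal N_R$, where $R$ is a polynomial in $\kappa/\alpha$ of its own choosing. It *achieves error* $\varepsilon$ if $L\le\varepsilon$ with probability at least $2/3$.

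An improvement of (1) would give an efficient learner with the improved error, for three reasons.

- **Data.** For deterministic features, the risk of SLW is $L$. Our learner sees all labels, and disjoint copies of the graph supply as many labeled nodes as required.
- **Network size.** Their width and weight bounds are polynomial in the target complexity and $1/\alpha$, and do not depend on $N$ or $\Delta$.
- **Sparsification.** A regular graph has one degree group. Their rule, read column by column, keeps on the order of $\Delta$ entries per column, so we may take $A^*=A$. Their theorem allows zero pruning probabilities. Pruning that moves each output by at most $E$ changes $\sqrt L$ by at most $E$, so their choice of $E$ of order $\alpha^4$ is also immaterial here.

## 3 Main Theoretical Results

### 3.1 Informal Key Theoretical Findings

1. **Convex optimization reaches $\alpha^4$.** Regression finds $\mathcal F$ up to $O(\alpha)$. The second layer multiplies this uncertainty by $\alpha$, which leaves an output error of $O(\alpha^2)$.

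2. **The remaining error contains a combinatorial problem.** Exponentially many ways of dividing the labels between the two layers can agree to first order in $\alpha$. Selecting one that is also correct to second order is as hard as satisfiability.

### 3.2 The Optimal Prediction Error

The main technical result is a gap reduction.

**Theorem 3.1.** There are an absolute constant $c_*\ge3$ and a randomized algorithm with the following property. The input consists of a sufficiently large even $n$, a 3-CNF formula with at most $n/12$ clauses, a number $\alpha\le n^{-4}$ with $1/\alpha\in\mathbb N$, and a positive integer $R\le2^n$. In time $\operatorname{poly}(R/\alpha)$, the algorithm outputs a regular graph, features and labels such that:

(i) if the formula is satisfiable, then $Y=\mathcal H(X)$ exactly for some $\mathcal H\in\mathcal T_\kappa$ with $\kappa=n^3$;

(ii) if it is unsatisfiable, then with probability at least $0.99$, every network in $\mathcal N_R$ has $L>\alpha^4n^{-c_*}$.

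The gap in (ii) does not depend on $R$, and this is what determines the exponent. Recall that the randomized Exponential Time Hypothesis (rETH; cf. Impagliazzo & Paturi, 2001) says that 3-SAT on $m$ variables has no bounded-error algorithm running in time $2^{o(m)}$.

**Theorem 3.2.**

(a) Some efficient learner achieves error $\kappa^{O(1)}\alpha^4$.

(b) Unless $\mathsf{NP}=\mathsf{RP}$, for all constants $\tau,c>0$, no efficient learner achieves error $\kappa^c\alpha^{4+\tau}$. This holds even if it need only succeed when $\alpha\le\kappa^{-c}$.

(c) Under rETH, there is an absolute constant $c$ such that no efficient learner achieves error $\alpha^4/\log_2^c(1/\alpha)$. This holds even if it need only succeed for small $\alpha$ and $\kappa\le\log_2^c(1/\alpha)$.

Part (a) is the analogue of (1) for our subclass. We prove it directly so that the matching bounds are self-contained. Parts (b) and (c) are new. The next proposition locates the source of the hardness.

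**Proposition 3.3.** Let $Y=\mathcal H(X)$ with $\mathcal H\in\mathcal T_\kappa$, and let $\varepsilon\in(0,1)$. With width and weights at most $\operatorname{poly}(\kappa/\varepsilon)$:

(a) a network (3) with $L\le\varepsilon$ exists;

(b) a network (2) with $L\le\varepsilon$ can be found in polynomial time, if biases are allowed and $U,C$ are unconstrained;

(c) a network (3) with $L\le\varepsilon$ can be found in polynomial time if $A=I$.

Thus the floor is computational, and on these targets it needs both the graph and the tie $U=VC$.

### 3.3 Proof Overview

The construction starts from the identity

$$
(I-\alpha w_iA)(I+\alpha w_iA)=I-\alpha^2A^2,\qquad w_i\in\{\pm1\}.
$$

In label coordinate $i$, the first layer applies one factor, and the second layer with its jumping connection applies the other. All $2^n$ sign vectors $w$ give the same labels. We add a fixed quadratic term to $\mathcal G$ that contributes multiples of $\alpha^2\langle a,w\rangle$, for vectors $a$ of our choice. Setting these contributions to zero encodes an NP-hard system of equations. The labels can then be written down without knowing a solution.

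The difficulty is that a wide network need not resemble any such target. We handle this using the linearity of aggregation. If a node has a few kinds of neighbors, the input of $g$ is linear in their proportions, whatever $f$ is. Randomizing the proportions lets us test $g$ on a full-dimensional box. The tests force the first-layer correction to be nearly linear and diagonal. Its diagonal entries must square to about $\alpha^2$, and their signs must solve the system.

Finally, we realize each test in a regular graph in which one seventh of the nodes perform that test. This fraction does not depend on the degree. We can therefore take the degree large enough to defeat any given bound $R$ without shrinking the gap.

## 4 Conclusion and Future Work

For the GCN analyzed by SLW, the exponent 4 is the best that polynomial-time training can guarantee, unless $\mathsf{NP}=\mathsf{RP}$. Going below it requires a different architecture or further assumptions on the data.

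Our instances have growing label dimension, which is polylogarithmic in $1/\alpha$ in Theorem 3.2(c). Their degree is polynomial in $R/\alpha$. We make no claim for a fixed label dimension, for bounded-degree graphs, or for networks whose size grows with the graph. The bounded-degree case seems the most interesting next question.

## A Preliminaries

Throughout, $n$ exceeds a sufficiently large absolute constant.

| Notation | Meaning |
|---|---|
| $a\lesssim b$ | $a\le n^cb$ for an absolute constant $c$ |
| $\Vert M\Vert$ | operator norm |
| $a\odot b$, $a/b$ | coordinatewise product and quotient |
| $\bar P=PA$ | aggregation of a node signal $P$ |
| $h=(h_x,h_s,h_t)$ | blocks of $\mathbb R^{2n+1}=\mathbb R^n\times\mathbb R^n\times\mathbb R$ |
| $\iota b=(b,0,0)$ | embedding of $\mathbb R^n$ as the first block |

Say that $w\in\{\pm1\}^n$ *balances* a set $\mathcal A\subset\mathbb R^n$ if $\langle a,w\rangle=0$ for all $a\in\mathcal A$. As usual, we take each clause of a 3-CNF formula to have three distinct literals.

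**Lemma A.1.** Let $n$ be even. From a 3-CNF formula with at most $n/12$ clauses, one can compute in polynomial time a set $\mathcal A\subset\{1,2\}^n$ of at most $n$ vectors, containing $\mathbf 1$, that can be balanced if and only if the formula is satisfiable.

*Proof.* Group the coordinates into pairs, and require each pair to sum to zero. Use one pair for the two literals of each variable, one pair containing a special coordinate $*$, and two pairs per clause containing its slack coordinates $j_1,j_2$. For a clause with literals $\ell_1,\ell_2,\ell_3$, require

$$
w_{\ell_1}+w_{\ell_2}+w_{\ell_3}+w_{j_1}+w_{j_2}+w_*=0 .
$$

After negating $w$ if necessary, $w_*=-1$. The slack signs can then satisfy this equation exactly when some literal has value $+1$.

Every requirement has the form $\langle\mathbf 1_I,w\rangle=0$, and the pair requirements imply $\langle\mathbf 1,w\rangle=0$. Let $\mathcal A$ consist of $\mathbf 1$ and all the vectors $\mathbf 1+\mathbf 1_I$. ∎

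**Lemma A.2.** Let $x$ be uniform on $[1,2]^n$. Let $\phi:\mathbb R^n\to\mathbb R$ be measurable with $\Pr(|\phi(x)|\le\delta)\ge1/2$. Then for all $v\in\mathbb R^n$ and $\zeta\in\mathbb R$,

$$
\min(|\zeta|,\delta)\le2\,\mathbb E|\phi(x+v)-\phi(x)-\zeta|+8\delta\|v\|_1 .
$$

*Proof.* Let $T$ clip its argument to $[-2\delta,2\delta]$. The laws of $x$ and $x+v$ are within total variation distance $\|v\|_1$. Since $T$ is 1-Lipschitz,

$$
\big|\mathbb E[T(\phi(x)+\zeta)-T(\phi(x))]\big|\le\mathbb E|\phi(x+v)-\phi(x)-\zeta|+4\delta\|v\|_1 .
$$

The integrand on the left has constant sign because $T$ is monotone. Its magnitude is at least $\min(|\zeta|,\delta)$ whenever $|\phi(x)|\le\delta$. ∎

**Lemma A.3.** Let $s$ be uniform on $[1,2]^n$. There is an absolute constant $c$ such that for all $b\in\mathbb R^n$, $D\in\mathbb R^{n\times n}$ and $i\ne j$,

$$
|b_j|\le c\,\mathbb E\Big|\sum_l\frac{b_l}{s_l}\Big|,\qquad |D_{ij}|\le c\,\mathbb E\Big|\sum_{l,l'}D_{ll'}\frac{s_l}{s_{l'}}\Big| .
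$$

*Proof.* The functions $1,t,1/t$ are linearly independent on $[1,2]$. Hence there are bounded functions $\chi,\chi'$ whose integrals against them are $(0,1,0)$ and $(0,0,1)$, respectively. The first sum times $\chi'(s_j)$ has expectation $b_j$. The second sum times $\chi(s_i)\chi'(s_j)$ has expectation $D_{ij}$. ∎

## B Concept Class

In SLW, each coordinate of $\mathcal F$ and $\mathcal G$ is a sum of smooth ridge functions. Their complexities are weighted sums of Taylor coefficients. Since $h_ih_j=\frac14((h_i+h_j)^2-(h_i-h_j)^2)$, a target in $\mathcal T_\kappa$ needs $\kappa^{O(1)}$ ridge functions of degree at most two, with coefficients bounded by $\kappa^{O(1)}$. Their complexity measures therefore satisfy $\mathcal C_s\le\kappa^{O(1)}$ and $\mathcal C_m\le\kappa^{O(1)}\log(2/\alpha)$.

We also use a standard approximation fact. A ReLU layer computes linear maps exactly, because $z=\sigma(z)-\sigma(-z)$. By piecewise linear interpolation of each square, it approximates a quadratic map uniformly to accuracy $\varepsilon$ on a ball. If the dimensions, coefficients and radius are at most $\kappa^{O(1)}$, then width and weights $\operatorname{poly}(\kappa/\varepsilon)$ suffice, and the layer can be written down in polynomial time.

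**Proof of Proposition 3.3.** For (a), take $f=\mathcal F$ and let $g$ approximate $\alpha\mathcal G$.

For (b), write $Y=\mathcal F(Z)+\mathcal P(ZA)$, where $\mathcal P=\alpha\mathcal G\circ\mathcal F$ is quadratic with coefficients bounded by $\kappa^{O(1)}$. Linear programming finds some linear and quadratic pair with these bounds that fits $Y$ exactly. Let the first layer consist of the neurons $\sigma(\pm z_i)$, from which the linear part is read out. The matrix $U$ recovers $ZA$ and feeds it to an approximation of the quadratic part. If the two layers use disjoint neuron indices, one matrix $C$ serves both.

For (c), $Y$ is quadratic in $Z$. Fit it by linear programming, approximate the result by $f$, and set $g=0$. ∎

**Proof of Theorem 3.2(a).** Let $\|\cdot\|_N$ be the root mean square of the column norms. Multiplication by $A$ does not increase it. For every target in $\mathcal T_\kappa$, the inputs to $\mathcal G$ lie in the ball of radius $\kappa^2$. Let $\Gamma=\kappa^{O(1)}$ bound both the size and the Lipschitz constant of every allowed $\mathcal G$ on this ball.

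Over the allowed coefficients, compute

$$
\mathcal F_0\in\arg\min_{\mathcal F'}\|\mathcal F'(Z)-Y\|_N,\qquad
(\mathcal F_1,\mathcal G_1)\in\arg\min_{\mathcal F',\mathcal G'}\|\mathcal F'(Z)+\alpha\mathcal G'(\mathcal F_0(Z)A)-Y\|_N .
$$

Both are convex quadratic programs, solvable in polynomial time (Kozlov et al., 1980).

The first minimum is at most $\alpha\Gamma$, so $\|\mathcal F_0(Z)-\mathcal F(Z)\|_N\le2\alpha\Gamma$. Comparing with $(\mathcal F,\mathcal G)$ shows that the second minimum is at most $2\alpha^2\Gamma^2$. Comparing with $(\mathcal F_0,0)$ shows that it is also at most $\alpha\Gamma$, which gives $\|\mathcal F_1(Z)-\mathcal F_0(Z)\|_N\le3\alpha\Gamma$. Hence

$$
\|\mathcal F_1(Z)+\alpha\mathcal G_1(\mathcal F_1(Z)A)-Y\|_N\le5\alpha^2\Gamma^2 .
$$

Return $f=\mathcal F_1$ and a ReLU layer $g$ within $\alpha^2$ of $\alpha\mathcal G_1$. ∎

## C Theorems 3.1 and 3.2: Proof Details

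Let $\mathcal A$ be given by Lemma A.1, and put $k=2n+1$ and $d=3n+1$. We call a column $z=(h,b)\in\mathbb R^k\times\mathbb R^n$ of $Z$ the *type* of its node. The corresponding column of $ZA$ is $\bar z=(\bar h,\bar b)$. We allow features of norm up to $n^3$ and rescale them in Section C.5.

### C.1 The Hard Targets

For $w\in\{\pm1\}^n$, define

$$
Q(x,s,t)=\big(0,\;ts,\;t^2+\langle x,s\rangle\big),
$$

$$
\mathcal F_w(h,b)=h-\alpha\,\iota(w\odot b),\qquad \mathcal G_w(h)=\iota(w\odot h_x)+Q(h).
$$

Every node receives the label

$$
y(z,\bar z)=h+\alpha Q(\bar h)-\alpha^2\iota\bar b, \tag{4}
$$

which does not involve $w$. Call $(z,\bar z)$ *admissible* if

$$
b=\bar h_x\qquad\text{and}\qquad \bar b\odot\bar h_s\in\operatorname{span}\mathcal A .
$$

**Lemma C.1.** If $w$ balances $\mathcal A$, then the target given by $(\mathcal F_w,\mathcal G_w)$ equals (4) at every admissible node.

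*Proof.* By linearity, the input to $\mathcal G_w$ is $\bar h-\alpha\iota(w\odot\bar b)$. Since $w\odot w=\mathbf 1$, the target equals

$$
y(z,\bar z)+\alpha\,\iota\big(w\odot(\bar h_x-b)\big)-\alpha^2\langle w,\bar b\odot\bar h_s\rangle e_k .
$$

Both extra terms vanish. ∎

We will use the bilinear map associated with $Q$:

$$
\begin{aligned}
Q[\omega,v]&=Q(\omega+v)-Q(\omega)-Q(v)\\
&=\big(0,\;\omega_tv_s+v_t\omega_s,\;2\omega_tv_t+\langle\omega_x,v_s\rangle+\langle\omega_s,v_x\rangle\big).
\end{aligned}\tag{5}
$$

### C.2 The Tests

A *test* is an idealized neighborhood. It consists of a root type $z_0$ and a list of types $z_i$ with weights $\mu_i\ge0$. The remaining weight $1-\sum\mu_i$ goes to the zero type. Put $\bar z=\sum\mu_iz_i$. The *residual* of a pair of maps $(f,g)$ on the test is

$$
r=f(z_0)+g\Big(f(0)+\sum_i\mu_i\big(f(z_i)-f(0)\big)\Big)-y(z_0,\bar z). \tag{6}
$$

Set

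$$
\nu=100n,\quad \gamma=\frac1{20n},\quad K=[1,2]^k,\quad K^+=[1-3\gamma,2+3\gamma]^k,\quad \Theta=\{2^{-2},2^{-3},\dots,2^{-6n}\}.
$$

The *anchors* are the types $(\nu e_i,0)$ for $i\le k$. The *probes* are the types $(0,-\nu e_i)$ for $i\le n$. For $h\in K^+$, the *basic test at $h$* has root type $(0,h_x)$ and weight $h_i/\nu$ on the $i$th anchor. We use the following families of random tests.

- **T0$(z_0)$**, for $z_0$ zero or an anchor. The root type is $z_0$ and the list is empty.
- **T1.** Take the basic test at a uniform $h\in K^+$.
- **T2$(\theta,\omega)$**, for $\theta\in\Theta$ and $\omega\in\{0,e_{n+1},\dots,e_k\}$. Draw $\xi\in K$ and $x'\in[1,2]^n$ uniformly and independently. Take the basic test at $h=\xi+\gamma\omega$. Add weight $\theta$ on the type $(0,x')$ and weight $\theta x'_i/\nu$ on the $i$th probe.
- **T3$(\theta,a,\omega)$**, for $\theta\in\Theta$, $a\in\mathcal A$ and three choices of $\omega$. Draw $\xi=(x,s,t)\in K$ uniformly and put $\beta=a/s$. The choices are $\omega=0$, $\omega=(0,s,0)$ and $\omega=e_k$. Take the basic test at $h=\xi+\gamma\omega$, and add weight $\theta\beta_i/\nu$ on the $i$th probe.

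There are $J=O(n^2)$ families. Each list has at most $3n+2$ entries and total weight at most $1/2$.

Put $\beta=0$ in T1 and T2. In T1–T3 we then have $\bar z=(h,-\theta\beta)$, and the label is $\alpha Q(h)+\theta\alpha^2\iota\beta$. In T3 the product $\beta\odot h_s$ is $a$ or $(1+\gamma)a$. Thus $(z_0,\bar z)$ is admissible in every test.

### C.3 Decoding a Solution

**Lemma C.2.** There is an absolute constant $c_0$ with the following property. Let $\alpha\le n^{-4}$ and $\epsilon=\alpha^2n^{-c_0}$. Suppose that $f$ is $2^{4n}$-Lipschitz, $g$ is continuous, and $\mathbb E|r|\le\epsilon$ in every family. Then $\mathcal A$ can be balanced.

*Proof.* Put $\delta=\epsilon/\alpha$. The exponents hidden in $\lesssim$ below do not depend on $c_0$, which we take sufficiently large.

**Step 1: normalization.** Define $B\in\mathbb R^{k\times k}$ by $Be_i=(f(\nu e_i,0)-f(0))/\nu$. Subtracting the residual of T0$(0)$ from that of the $i$th anchor gives $|Be_i-e_i|\le2\epsilon/\nu$. Hence $\|B-I\|\le\epsilon$. Define

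$$
u(b)=B^{-1}\big(f(0,b)-f(0)\big),\qquad \tilde g(h)=B^{-1}\big(f(0)+g(f(0)+Bh)\big).
$$

Let $M\in\mathbb R^{k\times n}$ have columns $u(-\nu e_i)/\nu$, and put $\psi(b)=u(b)+Mb$. The function $\psi$ measures how far $u$ is from linear.

In T1–T3 we have $r=B\big(u(h_x)+\tilde g(h+v)\big)-y$, where the *shift* $v$ is

$$
v=0\ \text{ in T1},\qquad v=\theta\psi(x')\ \text{ in T2},\qquad v=\theta M\beta\ \text{ in T3}.
$$

Since $|y|\lesssim1$, the normalized residual

$$
\rho=u(h_x)+\tilde g(h+v)-y=B^{-1}r+(B^{-1}-I)y
$$

satisfies $\mathbb E|\rho|\lesssim\epsilon$ in each of these families.

**Step 2: measuring the shift.** For every $h\in\mathbb R^k$, define

$$
\operatorname{err}(h)=u(h_x)+\tilde g(h)-\alpha Q(h).
$$

This is the normalized residual of T1. Since $\operatorname{vol}K^+<3$,

$$
\mathbb E|\operatorname{err}(h')|\lesssim\epsilon\quad\text{for every random } h'\in K^+\text{ with density at most }2. \tag{7}
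$$

In T2 and T3, write $x=\xi_x=h_x$. Eliminating $\tilde g$ gives

$$
\rho=u(x)-u(x+v_x)+\alpha\big(Q[h,v]+Q(v)\big)-\theta\alpha^2\iota\beta+\operatorname{err}(h+v). \tag{8}
$$

Couple the families that differ only in $\omega$ by using the same random draws, and write $\rho_\omega$ for their normalized residuals. The quantities $x,v,\beta$ do not depend on $\omega$. Subtracting (8) for $\omega=0$ therefore yields

$$
\alpha\gamma\,Q[\omega,v]=\rho_\omega-\rho_0-\operatorname{err}(\xi+\gamma\omega+v)+\operatorname{err}(\xi+v). \tag{9}
$$

To apply (7), the shifted points must stay in $K^+$. We arrange this by choosing the scale $\theta$.

**Step 3: $u$ is nearly linear.** By Markov's inequality, for a set of $x'$ of probability at least $1/2$, the sum of $\mathbb E_\xi|\rho|$ over all T2 families is $\lesssim\epsilon$. Fix such an $x'$. Choose the largest $\theta\in\Theta$ with $\theta|\psi(x')|\le\gamma$. One exists because $|\psi(x')|\lesssim2^{4n}$.

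Each point $\xi+\gamma\omega+v$ is now uniform on a unit cube inside $K^+$. By (7) and (9), $|Q[e_i,v]|\lesssim\delta$ for $n<i\le k$. By (5), $Q[e_k,v]=(0,v_s,2v_t)$, and for $i\le n$ the last coordinate of $Q[e_{n+i},v]$ is $v_i$. Hence $\theta|\psi(x')|=|v|\lesssim\delta$.

If $\theta<1/4$, maximality would give $|v|>\gamma/2$, which is impossible for large $c_0$. So $\theta=1/4$. We conclude that

$$
\Pr_{x'}\big(|\psi(x')|\le\delta_1\big)\ge\tfrac12\qquad\text{for some }0<\delta_1\lesssim\delta. \tag{10}
$$

**Step 4: the linear map is nearly diagonal.** From now on, let $\theta$ be the largest element of $\Theta$ with $\theta\|M\|\le n^{-3}$. It exists because $\|M\|\lesssim2^{4n}$. Put $D=\theta M$.

In T3$(\theta,a,\omega)$, the shift $v=D(a/s)$ has norm at most $2n^{-5/2}\le\gamma$. So the map $\xi\mapsto\xi+\gamma\omega+v$ takes $K$ into $K^+$. It is the identity plus a smooth map with Lipschitz constant at most $\gamma+2n^{-3}\le2\gamma$. It is therefore injective, with Jacobian determinant at least $(1-2\gamma)^k\ge1/2$.

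Thus (7) applies, and (9) gives $\mathbb E|Q[\omega,v]|\lesssim\delta$. Taking $\omega=e_k$ and $\omega=(0,s,0)$ in (5), we obtain

$$
\mathbb E\Big|\sum_{j\le n}D_{ij}\frac{a_j}{s_j}\Big|\lesssim\delta\quad(i>n),\qquad
\mathbb E\Big|\sum_{i,j\le n}D_{ij}a_j\frac{s_i}{s_j}\Big|\lesssim\delta .
$$

For $a=\mathbf 1$, Lemma A.3 bounds all off-diagonal entries of $D$. Put $\lambda_i=D_{ii}$ for $i\le n$. Substituting the off-diagonal bounds into the second inequality gives

$$
|D_{ij}|\lesssim\delta\quad(i\ne j),\qquad |\langle a,\lambda\rangle|\lesssim\delta\quad(a\in\mathcal A). \tag{11}
$$

**Step 5: the diagonal entries have the right square.** Consider T3$(\theta,\mathbf 1,0)$. The first $n$ coordinates of $Q$ vanish. Substituting $u(b)=\psi(b)-Mb$ into (8) gives, for $i\le n$,

$$
\psi_i(x+v_x)-\psi_i(x)-\zeta_i=\operatorname{err}_i(\xi+v)-\rho_i,\qquad \zeta_i:=(Mv_x)_i-\theta\alpha^2\beta_i .
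$$

By Steps 1 and 4, $\mathbb E|\operatorname{err}(\xi+v)-\rho|\le\epsilon_1$ for some $\epsilon_1\lesssim\epsilon$. Fix a value of $s$ for which the conditional expectation is also at most $\epsilon_1$. Now $v$ and $\zeta$ are fixed, $x$ is uniform on $[1,2]^n$, and $\|v_x\|_1\le2n\|D\|\le2n^{-2}$.

Since $\epsilon\le\delta$, we may enlarge $\delta_1$ in (10) so that $\delta_1\ge4\epsilon_1$. Lemma A.2 gives

$$
\min(|\zeta_i|,\delta_1)\le2\epsilon_1+16n\delta_1\|D\|<\delta_1 .
$$

Hence $|\zeta_i|\lesssim\epsilon+\delta\|D\|=\delta(\alpha+\|D\|)$.

Let $D_x$ be the top $n\times n$ block of $D$. Then $\theta\zeta_i=(D_x^2\beta)_i-\theta^2\alpha^2\beta_i$. By (11), $\|D_x^2-\operatorname{diag}(\lambda)^2\|\lesssim\delta\|D\|$. Since $\beta\in[1/2,1]^n$,

$$
|\lambda_i^2-\theta^2\alpha^2|\lesssim\delta(\alpha+\|D\|). \tag{12}
$$

**Step 6: rounding.** Put $\eta=n^{-2}$ and $\ell=\max_i|\lambda_i|$. Recall that $\delta=\alpha n^{-c_0}$. For large $c_0$, (11) and (12) give

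$$
\|D\|\le\ell+\eta\alpha,\qquad |\langle a,\lambda\rangle|\le\eta\alpha,\qquad |\lambda_i^2-\theta^2\alpha^2|\le\eta\alpha(\alpha+\|D\|).
$$

Thus $\ell^2\le\alpha^2/16+\eta\alpha(2\alpha+\ell)$. This implies $\ell\le\alpha/2$, so $\|D\|\le\alpha\le n^{-4}$. Maximality of $\theta$ now forces $\theta=1/4$. It follows that $\big||\lambda_i|-\alpha/4\big|\le8\eta\alpha$.

Let $w_i=\operatorname{sign}\lambda_i$. For each $a\in\mathcal A$,

$$
\frac\alpha4|\langle a,w\rangle|\le\eta\alpha+16n\eta\alpha<\frac\alpha4 .
$$

Since $\langle a,w\rangle$ is an integer, it is zero. ∎

### C.4 Realizing a Test in a Graph

The neighbors that implement a test are themselves labeled nodes, so they must also be admissible.

**Lemma C.3.** For every test in Section C.2 and every integer $S\ge10$, there is an explicit $2S$-regular graph on $7S^2$ nodes, with features of norm at most $n^3$, such that:

(i) every node is admissible;

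(ii) there are $S^2$ *root nodes* at which, for all $\Lambda$-Lipschitz $f,g$, the vector $\operatorname{out}-y$ has one common value $\hat r$, and $|\hat r-r|\lesssim\Lambda^2/S$.

*Proof.* **The graph.** The nodes are the triples $(i,j,l)$ with layer $i\in\mathbb Z_7=\{-3,\dots,3\}$ and $j,l\in[S]$. Consider nodes $(i,j,l)$ and $(i+1,j',l')$ in consecutive layers. If one of the two layers is $0$, join them when $l=l'$. Otherwise join them when $j=j'$.

The roots are the nodes of layer $0$. *Leg $j$* consists of the other nodes with second coordinate $j$. Every neighbor of a node in a leg is in the same leg or is a root.

All our signals take one value $P_0$ on the roots, and one value $P_{i,j}$ on layers $\pm i$ of leg $j$. With $q=2S+1$, aggregation acts by

$$
\begin{aligned}
q\bar P_0&=P_0+2\textstyle\sum_jP_{1,j}, & q\bar P_{1,j}&=SP_0+P_{1,j}+SP_{2,j},\\
q\bar P_{2,j}&=SP_{1,j}+P_{2,j}+SP_{3,j},\quad & q\bar P_{3,j}&=SP_{2,j}+(S+1)P_{3,j}.
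\end{aligned}\tag{13}
$$

**Assigning types to legs.** Call $(h,b)$ a *data type* if $h_s=0$ and $h_t=0$. Call it a *control type* if $h_x=0$ and $b=0$. Every listed type of a test is of one of these kinds.

Assign each listed type $z_i$ to $\lfloor q\mu_i/2\rfloor$ legs. Split the remainder

$$
\sum_i\big(q\mu_i/2-\lfloor q\mu_i/2\rfloor\big)z_i-z_0/2
$$

into the sum of a data type and a control type, and assign each to one leg. This uses at most $q/4+2\le S$ legs. Assign zero to the others. If $z^j=(h^j,b^j)$ is the type assigned to leg $j$, then $|z^j|=O(n^2)$ and

$$
z_0+2\sum_jz^j=q\sum_i\mu_iz_i . \tag{14}
$$

**The features.** Write $z_0=(h_0,b_0)$, and put $\tilde h^j=(q\,\iota b^j-Sh_0-h^j)/S$. Define an $\mathbb R^k$-valued signal by

$$
P_0=0,\qquad P_{1,j}=\frac{qh_0}{2S},\qquad P_{2,j}=\frac{qh^j-P_{1,j}}S,\qquad P_{3,j}=\frac{q\tilde h^j-SP_{1,j}-P_{2,j}}S .
$$

Take $X=(P,\bar P_x)$. Its columns have norm $O(n^2)\le n^3$. The resulting types $(h,b)$ satisfy $h=\bar P$ and $b=\bar h_x$ at every node, which is the first admissibility condition.

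By (13), $h$ equals $h_0$ on the roots, $h^j$ on layers $\pm1$ of leg $j$, and $\tilde h^j$ on layers $\pm2$. Applying (13) again gives $\bar h=\iota b^j$ on layers $\pm1$, so these nodes have type $z^j$.

At a root, (14) and the admissibility of the test give $\bar h_x=b_0$. The roots therefore have type $z_0$, and by (14) their aggregated type is $\sum\mu_iz_i$. In particular they are admissible and carry the label of the test.

**Admissibility of the legs.** We show that $\bar b\odot\bar h_s=0$ on every leg. First suppose $h_0=0$.

- On a data leg together with the roots, $P_s=0$ and $h_s=0$. Hence $\bar h_s=0$ on the leg.
- On a control leg together with the roots, $P_x=0$ and $h_x=0$. Hence $b=\bar h_x=0$ on the leg, so $\bar b=0$ on layers $\pm2$ and $\pm3$. On layers $\pm1$ we have $\bar h=\iota b^j=0$.

The only other case is T0 with $h_0=\nu e_i$. Then $P$ is everywhere a multiple of $e_i$. If $i\le n$, then $\bar h_s$ vanishes identically, and otherwise $b$ does. This proves (i).

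**The root residual.** At every root the input to $g$ is

$$
f(0)+\frac1q\big(f(z_0)-f(0)\big)+\frac2q\sum_j\big(f(z^j)-f(0)\big).
$$

It differs from the input in (6) through the self-loop, the two remainder legs, and the rounding of the weights. These are $O(n)$ terms, each of norm $\lesssim\Lambda/S$. Applying $g$ proves (ii). ∎

### C.5 Proof of Theorem 3.1

Put $\Lambda=4nR^3\le2^{4n}$. Bounding operator norms by Frobenius norms shows that both maps of every network in $\mathcal N_R$ are $\Lambda$-Lipschitz.

The algorithm divides all features by $n^3$, so that they have norm at most one. In terms of the unscaled types, the first layer becomes $z\mapsto f(z/n^3)$, which is still $\Lambda$-Lipschitz. The target uses $n^3\mathcal F_w$ in place of $\mathcal F_w$, so it lies in $\mathcal T_{n^3}$. We may therefore continue to work with unscaled types.

**Construction.** Let $\epsilon$ be as in Lemma C.2, and let $S$ be a multiple of $20n$. To generate one component:

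1. Choose one of the $J$ families uniformly.
2. Draw its parameters ($h$, $\xi$ or $x'$, as applicable), rounded down to multiples of $1/S$. This amounts to sampling a finite grid inside the same boxes, so the result is again a test of Section C.2.
3. Apply Lemma C.3, and label all nodes by (4).

The output is the disjoint union of $T$ independent components. All its numbers are rational, with polynomial bit length.

**Satisfiable formulas.** Part (i) follows from Lemmas A.1, C.1 and C.3(i).

**Unsatisfiable formulas.** Fix a network in $\mathcal N_R$. By Lemmas A.1 and C.2, some family has $\mathbb E|r|>\epsilon$. Hence $\mathbb E|r|>\epsilon/J$ for an unrounded test from a uniformly chosen family.

The residual (6) is Lipschitz in the test parameters, with constant $\lesssim\Lambda^2$. So rounding and Lemma C.3(ii) together change it by $\lesssim\Lambda^2/S$. Choose $S=n^{O(1)}\Lambda^2/\epsilon$ so that this change is at most $\epsilon/(4J)$. The root residual of a random component then satisfies

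$$
\mathbb E|\hat r|>\frac{3\epsilon}{4J}\qquad\text{for every network in }\mathcal N_R .
$$

We now make this estimate uniform over the sample. After padding with zero neurons, a network is a point of $[-R,R]^{O(nR)}$. For every component, $|\hat r|$ is bounded by $\operatorname{poly}(nR)$ and is $\operatorname{poly}(nR)$-Lipschitz in the weights. Hence a grid of $\exp(O(nR\log(nR/\epsilon)))$ networks approximates $|\hat r|$ within $\epsilon/(12J)$, for all networks and components.

Apply Hoeffding's inequality with deviation $\epsilon/(12J)$, and take a union bound over the grid. For some $T=\operatorname{poly}(nR/\epsilon)$, with probability at least $0.99$, the average of $|\hat r|$ over the $T$ components exceeds $\epsilon/(2J)$ for all networks simultaneously.

The components have equal size, and one seventh of their nodes are roots. By Jensen's inequality,

$$
L>\frac17\Big(\frac\epsilon{2J}\Big)^2\ge\alpha^4n^{-c_*}
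$$

for an absolute constant $c_*$. Since $n\le1/\alpha$, the running time is $\operatorname{poly}(R/\alpha)$. ∎

### C.6 Proof of Theorem 3.2(b) and (c)

Given a formula, choose a sufficiently large even $n$, linear in the number of clauses, and put $\kappa=n^3$. Suppose that for some $\alpha\le n^{-4}$ an efficient learner achieves error $\alpha^4n^{-c_*}$, with size bound $R=\operatorname{poly}(\kappa/\alpha)\le2^n$.

Apply Theorem 3.1 with this $R$, and run the learner for its allotted time. Accept if it returns a network in $\mathcal N_R$ with $L\le\alpha^4n^{-c_*}$. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $0.01$. The total time is $\operatorname{poly}(1/\alpha)$.

For (b), take $\alpha=n^{-\ell}$, with a constant integer $\ell\ge4$ so large that $\alpha\le\kappa^{-c}$ and $\kappa^c\alpha^\tau\le n^{-c_*}$. The procedure runs in polynomial time, so $\mathsf{NP}\subseteq\mathsf{BPP}$. By self-reducibility of 3-SAT, this gives $\mathsf{NP}=\mathsf{RP}$.

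For (c), take $\alpha=2^{-\lceil n^{1/4}\rceil}$ and $c=4c_*$. Then $\kappa\le n^{c_*}\le\log_2^c(1/\alpha)$, so the assumed learner meets the required error. For large $n$ we also have $\alpha\le n^{-4}$ and $R\le2^n$. A formula on $m$ variables has $O(m^3)$ distinct clauses. The procedure therefore takes time $2^{O(n^{1/4})}=2^{O(m^{3/4})}$, contradicting rETH. ∎
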